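# ON THE SINGULAR PART OF LAGRANGE MULTIPLIERS AND THE SATURATION OF LAVRENTIEV REGULARIZATION IN DISTRIBUTED PARABOLIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic distributed control of the heat equation in any space dimension, with a one-sided pointwise state constraint, regular data and no control bounds. Nothing is assumed about the shape of the active set. In the first part we show, under a sign condition on the data, that the Lagrange multiplier has a singular part unless the active set is a union of time slabs up to a null set. In the second part we prove that, near any interior point of the support of this singular part, the optimal control is neither $C^1$ nor $H^{3/2}$ in space. Finally, if there is such a point, the $L^2$-error of Lavrentiev regularization is not $o(\lambda^{3/4})$. An example attains the order $3/4$.

**Mathematics Subject Classification.** 49K20, 49N60, 49N10, 35R35.

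## 1. INTRODUCTION

This paper deals with two questions on state-constrained parabolic control: when is the Lagrange multiplier a function, and how fast can Lavrentiev regularization converge if it is not?

Neitzel and Tröltzsch [16] regularize such problems because their multipliers are, a priori, only measures. Their distributed test problem, however, is constructed with a continuous multiplier, and they observe the order $\lambda$ where $\sqrt\lambda$ is expected [16, Section 2.4]. This leaves open whether the measures are caused by the problem itself or by the way the optimality conditions are derived.

Most known results bound the irregularity from above. Casas, Mateos and Vexler [6] proved $H^1$-regularity of optimal controls in the elliptic case, and Christof and Vexler [8] obtained a parabolic counterpart. For upper bounds on the regularization error we refer to [7]. Closest to our subject is the work of Bergounioux and Kunisch [2]. For elliptic problems with a sufficiently smooth active set, they split the multiplier into a function and a measure on the boundary of that set. Such smoothness is hard to verify. Elimination of the control leads to a fourth order obstacle problem, cf. [4, 5, 10], for which Aleksanyan [1] proves free boundary regularity under flatness and accessibility assumptions. To our knowledge, lower bounds for arbitrary active sets have not been available in the parabolic case.

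We study the problem (P),

$$\min J(u)=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\nu2\|u-u_d\|_{L^2(Q)}^2$$

subject to

$$y_t-\Delta y=u\ \text{ in }Q=\Omega\times(0,T),\qquad \partial_ny+\alpha y=0\ \text{ on }\Sigma=\Gamma\times(0,T),\qquad y(\cdot,0)=0,$$

and $y\ge y_a$ a.e. in $Q$. In the regularized problem $(P_\lambda)$, $\lambda>0$, the constraint reads $\lambda u+y\ge y_a$. The solutions are denoted by $(\bar u,\bar y)$ and $(u_\lambda,y_\lambda)$. With $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$ we define, in $Q$,

$$\mu:=\nu L^*(\bar u-u_d)+\bar y-y_d,\qquad m:=\nu L^*(Ly_a-u_d)+y_a-y_d. \tag{1.1}$$

The distribution $\mu$ turns out to be a nonnegative measure. By the adjoint and gradient equations, every Lagrange multiplier of (P) restricts to $\mu$ in $Q$. We write $\mu_s$ for its singular part with respect to Lebesgue measure. The function $m$ depends on the data only.

Under Assumption 1.1 below, we obtain three results.

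- If $m>0$ in $Q$, then either $\mu_s\neq0$, or the active set equals $\Omega\times I$ up to a null set, with $I$ open and possibly empty (Theorem 2.4, Corollary 2.5).
- Near a point of $\operatorname{supp}\mu_s$, the optimal control is neither $C^1$ in $x$ nor in $L^2$ in time with values in $H^{3/2}$. Elsewhere in $Q$ it has two spatial derivatives in $L^2_{loc}$ (Theorem 3.6).
- If $\mu_s\ne0$, then $\|u_\lambda-\bar u\|_{L^2(Q)}$ is not $o(\lambda^{3/4})$. In one space dimension it is at least $c\lambda^{3/4}$ for all small $\lambda$ (Theorem 4.3).

Both exponents are sharp. The main difficulty is that $\mu_s$ might be spread over a fractal set of spatial dimension larger than $N-1$, which would be compatible with a smoother control. Harmonic measure cannot behave in this way in the plane [13], but it can in $\mathbb R^3$ [19]. Theorem 3.1 rules this out for $\mu_s$, in a mean square sense and in every dimension.

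**Assumption 1.1.** *The set $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded connected domain with $C^{1,1}$-boundary $\Gamma$. We have $\nu>0$, $\alpha\in L^\infty(\Sigma)$, $y_a\in C^4(\bar Q)$, $u_d\in C^2(\bar Q)$ and $y_d\in C(\bar Q)$, and (P) has an admissible control.*

We write $Q_r=Q_r(x,t)=B_r(x)\times(t-r^2,t+r^2)$, and $[g]_S$ for the mean value of $g$ on $S$. The symbols $\nabla$ and $D^2$ refer to $x$. The space $H^{2,1}$ consists of all $g$ with $g,\nabla g,D^2g,g_t\in L^2$. Unlabelled norms are $L^2$-norms.

The following facts are known. They consist of interior parabolic regularity and [16, Theorems 1.3 and 2.2], whose substitution argument works equally for a single bound.

**Theorem 1.2.** *The map $u\mapsto y$ is continuous from $L^2(Q)$ to $L^2(Q)$, and to $H^{2,1}(O)$ for $O\Subset Q$. Problems (P) and $(P_\lambda)$ are uniquely solvable. There is $\mu_\lambda\in L^2(Q)$, $\mu_\lambda\ge0$, such that*

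$$L^*p_\lambda=y_\lambda-y_d-\mu_\lambda,\qquad \nu(u_\lambda-u_d)+p_\lambda=\lambda\mu_\lambda,\qquad \mu_\lambda(\lambda u_\lambda+y_\lambda-y_a)=0, \tag{1.2}$$

*where $p_\lambda$ is the weak solution with $p_\lambda(\cdot,T)=0$ and $\partial_np_\lambda+\alpha p_\lambda=0$.*

## 2. THE STRUCTURE OF THE LAGRANGE MULTIPLIER

### 2.1. Local optimality conditions

Let $P=L^*L=-\partial_t^2+\Delta^2$.

**Definition 2.1.** A triple $(w,\mu,f)$ is a *local solution* in an open set $O\subset\mathbb R^{N+1}$ if $w\in H^{2,1}_{loc}(O)$, $f\in L^2_{loc}(O)$, and

$$w\ge0,\qquad \mu=Pw+f\ge0,\qquad \langle\mu,\chi w\rangle=0\quad\forall\chi\in C_c^\infty(O).$$

Here $\langle\mu,g\rangle=\int(Lw\,Lg+fg)=\int(w_tg_t+\Delta w\Delta g+fg)$ for compactly supported $g\in H^{2,1}$.

By mollification, $\langle\mu,g\rangle\ge0$ for $g\ge0$. Moreover, mollifications $w^r$ of $w$ satisfy $\int\chi w^r\,d\mu\to0$. Fatou's lemma gives

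$$\liminf_{r\to0}w^r=0\quad\mu\text{-a.e.} \tag{2.1}$$

**Lemma 2.2.** *With $w=\nu(\bar y-y_a)$, $f=m+w/\nu$ and $\mu$ from (1.1), the triple $(w,\mu,f)$ is a local solution in $Q$.*

*Proof.* The identity $\mu=Pw+f$ follows from (1.1). A compactly supported $g\in H^{2,1}$ is the state of the control $Lg$, and $J'(\bar u)Lg=\langle\mu,g\rangle$. The states $\bar y+g$ with $g\ge0$, and $\bar y\pm\varepsilon\chi w$ with small $\varepsilon$, are admissible. □

### 2.2. Energy estimates

Part (b) of the next lemma uses the energy method for dead cores, cf. Bernis [3]. Part (c) uses difference quotients as in Frehse [10].

**Lemma 2.3.** *Let $(w,\mu,f)$ be a local solution in $O$ and $Q_{2r}\Subset O$. With $C,\varepsilon_0>0$ depending only on $N$:*

*(a) $[w^2]_{Q_r}+r^4[|D^2w|^2]_{Q_r}\le C[w]_{Q_{2r}}^2+Cr^8[f_-^2]_{Q_{2r}}$.*

*(b) If $f\ge\kappa>0$ in $Q_{2r}$ and $[w]_{Q_{2r}}\le\varepsilon_0\kappa r^4$, then $w=0$ in $Q_{r/2}$.*

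*(c) $w_t\in H^{2,1}_{loc}(O)$.*

*Proof.* For compactly supported $g\in H^{2,1}$ we have $\|Lg\|^2=\|g_t\|^2+\|D^2g\|^2$. Splitting the Fourier integral gives

$$\|g\|^2\le CR^{N+2}\|g\|_{L^1}^2+R^{-4}\|Lg\|^2\qquad\forall R>0. \tag{2.2}$$

Let $\chi$ be a cutoff function with $|\nabla\chi|^2+|D^2\chi|+|\chi_t|\le C\delta^{-2}$, and let $\zeta=\chi^2$. For $g\in H^{2,1}_{loc}$ and $K=gL\zeta-2\nabla\zeta\cdot\nabla g$,

$$Lg\,L(\zeta^2g)=\big(L(\zeta g)-K\big)\big(L(\zeta g)+K-8|\nabla\chi|^2g\big).$$

We estimate $K$ by means of $\int\zeta|\nabla g|^2=-\int g\Delta(\zeta g)+\frac12\int g^2\Delta\zeta$. Young's inequality then yields

$$\tfrac12\|L(\zeta g)\|^2\le\int Lg\,L(\zeta^2g)+C\delta^{-4}\int_{\operatorname{supp}\chi}g^2. \tag{2.3}$$

For $g=w$, the first term on the right equals $-\int f\zeta^2w$. By scaling, let $r=\kappa=1$, and set $Y(\rho)=\int_{Q_\rho}w^2$.

(a) Take $\chi=1$ on $Q_\rho$, with support in $Q_{\rho+\delta}$. Inequalities (2.3) and (2.2), with $R$ a large multiple of $1/\delta$, give

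$$Y(\rho)\le2^{-N-3}Y(\rho+\delta)+C\delta^{-N-2}\|w\|_{L^1(Q_2)}^2+C\|f_-\|^2_{L^2(Q_2)}.$$

Iteration with $\delta=\frac14,\frac18,\dots$ bounds $Y(3/2)$. Then (2.3) bounds $D^2w$ in $Q_1$.

(b) Two applications of (2.3), with nested cutoff functions, give $\|L(\zeta w)\|^2+\|\zeta w\|_{L^1}\le C\delta^{-4}Y(\rho+2\delta)$. Optimizing $R$ in (2.2), we find

$$Y(\rho)\le C\big(\delta^{-4}Y(\rho+2\delta)\big)^{1+4/(N+6)}.$$

Hence $Y(\frac12+2^{-j})\to0$ if $Y(1)$ is small. This smallness follows from (a).

(c) Let $g=(w_h-w)/h$, where the index denotes a time shift. Then $\langle\mu_h-\mu,\zeta^2(w_h-w)\rangle\le0$. Moving the difference quotient from $f$ to the test function, we get

$$\int Lg\,L(\zeta^2g)\le C\|\partial_t(\zeta^2g)\|\le C(\|L(\zeta g)\|+1).$$

By (2.3), $\|L(\zeta g)\|$ is bounded independently of $h$. □

### 2.3. The regular part and the boundary of the active set

Let $\mathcal A$ be the largest open subset of $Q$ in which $\bar y=y_a$ a.e., and let $\mathcal A_t=\{x:(x,t)\in\mathcal A\}$.

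**Theorem 2.4.** *Under Assumption 1.1,*

$$\mu=m\,1_{\mathcal A}+\mu_s,$$

*and $\{\bar y=y_a,\ m>0\}\setminus\mathcal A$ is a Lebesgue null set. Every $(x,t)\in Q$ with $x\in\partial\mathcal A_t$ and $m(x,t)>0$ belongs to $\operatorname{supp}\mu_s$.*

*Proof.* By (2.1), the absolutely continuous part of $\mu$ vanishes a.e. in $\{w>0\}$. Almost every $z\in\{w=0\}$ is a density point of this set and a Lebesgue point of $f^2$ and of the measure $Pw$, with respect to the cylinders $Q_r(z)$. For $n(r)=r^{-4}[w]_{Q_r(z)}$, the Cauchy–Schwarz inequality and Lemma 2.3(a) give

$$n(r)\le o(1)\,(n(2r)+1).$$

Hence $n(r)\to0$. Testing $Pw$ with rescaled bump functions shows that its density at $z$ is zero. The density of $\mu$ is therefore $m(z)$, and in particular $m(z)\ge0$. If $m(z)>0$, then $z\in\mathcal A$ by Lemma 2.3(b). This proves the first two assertions.

For the last one, suppose that $m>0$ and $\mu_s=0$ in a cylinder $\omega\times I$ containing $(x,t)$. Then $Pw=m1_{\mathcal A}-m-w/\nu\le0$ there. We claim that

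$$(x_0,t)\in\mathcal A,\quad B_R(x_0)\Subset\omega\quad\Longrightarrow\quad B_R(x_0)\subset\mathcal A_t .$$

For $x_0$ close to $x$, this contradicts $x\in\partial\mathcal A_t$.

We use the convexification from Holmgren's theorem. Let $E_s=\{\phi_s<0\}$, where

$$\phi_s(x',t')=|x'-x_0|^2/s^2+(t'-t)^2/\tau^2-1,$$

and $\tau<R$ is so small that $\bar E_\tau\subset\mathcal A\cap(\omega\times I)$. By continuity in $s\in[\tau,R]$, it suffices to show that $E_s\subset\mathcal A$ implies $\partial E_s\subset\mathcal A$.

The two poles $(x_0,t\pm\tau)$ lie in $\mathcal A$. At any other $z_1\in\partial E_s$ we have $\nabla\phi_s(z_1)\neq0$. Set $\ell=\phi_s+|z-z_1|^2$ and $\psi=\chi\,(\delta-\ell)_+^5$, with a cutoff function $\chi$ equal to one near $z_1$. On $\{\phi_s\ge0,\ \ell<\delta\}$ we have $|z-z_1|^2<\delta$ and $0<\delta-\ell\le\delta$. For small $\delta$ it follows that, on this set,

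$$P\psi=120|\nabla\ell|^4(\delta-\ell)+O((\delta-\ell)^2)>0 .$$

Since $w=0$ in $E_s$, $w\ge0$ and $\int wP\psi\le0$, the function $w$ vanishes near $z_1$. □

**Corollary 2.5.** *Let $m>0$ in $Q$. Then either $\mu_s\ne0$, or there is an open set $I\subset(0,T)$ such that $\mu=m1_{\Omega\times I}$ and the active set equals $\Omega\times I$ up to a null set. In the second case, $\partial_ny_a+\alpha y_a=0$ a.e. on $\Gamma\times I$.*

*Proof.* If $\mu_s=0$, no $\mathcal A_t$ has a boundary point in the connected set $\Omega$. On $\Omega\times I$ the bound coincides with the state, so it satisfies the boundary condition. □

For instance, let $u_d=0$, $\alpha>0$, and let $y_d<y_a<0$ be constants. Then $I$ must be empty. Hence (P) has no multiplier in $L^1(Q)$ unless $\bar u$ solves the unconstrained problem.

**Remark 2.6.** The constraint acts like one of first order in time and of second order in space. The functions $t_+^2/2$ and $(x_1)_+^3-(x_1)_+^4/24$ display the two kinds of contact near the origin, with $f=1$. For the corresponding junction theory of ordinary differential equations, see [12, 18].

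## 3. THE SIZE OF THE SINGULAR PART

### 3.1. A time-independent problem

In Sections 3.1 and 3.2, $D\subset\mathbb R^N$ is bounded and open, and $(w,\mu,F)$ is a time-independent local solution in a neighborhood of $\bar D$. We regard $\mu=\Delta^2w+F$ as a measure in $\mathbb R^N$. The signs $\lesssim$ and $\approx$ hide constants that depend only on $N$. Define

$$a(s)=s^{1-N}(\mu\otimes\mu)\{(x,x')\in D^2:|x-x'|<s\}\ \approx\ s^{1-2N}\int_{\mathbb R^N}\mu(D\cap B_s(x))^2dx. \tag{3.1}$$

Both sides are comparable to $s^{1-N}\sum_K\mu(D\cap K)^2$, where $K$ runs through a grid of cubes of diameter $s/2$. For surface measure on a smooth hypersurface, $a(s)$ stays between positive constants as $s\to0$.

**Theorem 3.1.** *If*

$$\liminf_{r\to0}\frac1r\int_0^ra(s)\,ds=0, \tag{3.2}$$

*then $\mu$ is absolutely continuous in $D$.*

We assume (3.2) until the end of Section 3.2. Adding dummy variables and replacing $D$ by $D\times(0,1)^4$, we may also assume $N\ge5$. Let

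$$v=\Delta w,\qquad\sigma=\Delta v=\mu-F,\qquad U(x,r)=\int_0^rs^{1-N}|\sigma|(B_s(x))\,ds .$$

The first step is to show that $v$ and $\nabla v$ do not interact with $\mu$. The use of mean values of $w\ge0$ goes back to Caffarelli and Friedman [5].

**Lemma 3.2.** *For $\mu$-a.e. $x\in D$ we have $\liminf_{r\to0}U(x,r)/r=0$ and, for $B_r(x)\Subset D$,*

$$[v]_{\partial B_r(x)}=c_N\int_0^rs^{1-N}\sigma(B_s(x))\,ds,\qquad[w]_{B_r(x)}\lesssim r^2U(x,r), \tag{3.3}$$

*where $c_N=1/|\partial B_1|$. Moreover, $v\in H^1_{loc}(D)$, and for all $\chi\in C_c^\infty(D)$ and $\Xi\in C_c^\infty(D)^N$,*

$$\int\nabla v\cdot\nabla(\chi v)=\int\chi Fv,\qquad\int\big(\nabla v\otimes\nabla v-\tfrac12|\nabla v|^2\mathrm{Id}\big):\nabla\Xi=\int F\,\Xi\cdot\nabla v. \tag{3.4}$$

*Proof.* Let $D'\Subset D$. By Fubini's theorem, the Cauchy–Schwarz inequality and (3.1),

$$s^{1-N}\int_{D'}\int_{B_s(x)}|F|\,dz\,d\mu(x)\le C(s\,a(s))^{1/2}.$$

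Therefore, along a sequence $r\to0$,

$$\int_{D'}U(x,r)\,d\mu(x)\le C\int_0^r(a(s)+s)\,ds=o(r). \tag{3.5}$$

Fatou's lemma gives the first assertion. In particular, $\int_D|x-z|^{2-N}d|\sigma|(z)<\infty$ for $\mu$-a.e. $x$.

In $D$, the function $w$ is the sum of a smooth function and the potential of $\sigma|_D$ with kernel $c|x-z|^{4-N}$. The mean error on $B_r(x)$ in the second order Taylor expansion of this kernel is $\lesssim r^2|x-z|^{2-N}\min(1,r/|x-z|)$. By dominated convergence there is a quadratic polynomial $q_x$ with

$$[|w-q_x|]_{B_r(x)}=o(r^2).$$

By (2.1), $q_x(x)=0$ for $\mu$-a.e. $x$. Since $w\ge0$, it follows that $q_x(z)=A_x(z-x)\cdot(z-x)$ with a symmetric matrix $A_x$.

Suppose that $A_x\ne0$ on a set of positive measure. By Egorov's theorem, there are a set $E$ with $\mu(E)>0$ and a symmetric matrix $A\ne0$ such that, on $E$, the expansion is uniform and $|A_x-A|\le|A|/4$. Let $x,x'\in E$ and $r=|x-x'|$. Comparing $q_x$ and $q_{x'}$ on $B_r(x')$ gives

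$$2A_x(x'-x)=\nabla(q_x-q_{x'})(x')=o(r).$$

Let $e$ be a unit eigenvector of $A$ with $|Ae|=|A|$. After reducing the diameter of $E$, we have $|e\cdot(x'-x)|\le r/2$. So $E$ lies in a Lipschitz graph and can be partitioned into $Cs^{1-N}$ sets of diameter less than $s$. The Cauchy–Schwarz inequality gives $a(s)\ge c\mu(E)^2$, contrary to (3.2).

Thus $[w]_{B_r(x)}=o(r^2)$ for $\mu$-a.e. $x$. We integrate the identities

$$\tfrac d{dr}[v]_{\partial B_r}=c_Nr^{1-N}\sigma(B_r),\qquad\tfrac d{dr}[w]_{\partial B_r}=\tfrac rN[v]_{B_r}.$$

Both constants of integration vanish, and (3.3) follows.

Let a superscript $r$ denote mollification with radius $r$. By (3.3) and $w\ge0$, we have $|v^r|+r|\nabla v^r|\lesssim U(x,2r)$ on $B_r(x)$ for $\mu$-a.e. $x$. Hence (3.5) shows that $(|v^r|+|\nabla v^r|)\mu^r\to0$ in $L^1_{loc}(D)$ along a sequence. Multiplying $\Delta v^r=\mu^r-F^r$ by $\chi^2v^r$ gives $v\in H^1_{loc}$. Multiplying it by $\chi v^r$ and by $\Xi\cdot\nabla v^r$ gives (3.4) in the limit. □

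### 3.2. The frequency function

The identities (3.4) give access to Almgren's frequency function, cf. [11, 17]. Since $F$ is merely in $L^2$, the error terms can be controlled only at typical points of the singular part.

Let $G$ be the set of all $x\in D$ at which the pointwise assertions of Lemma 3.2 hold and

$$\int_{B_r(x)}(1+F^2)=o(\mu(B_r(x))).$$

By the Besicovitch differentiation theorem, the singular part of $\mu|_D$ is concentrated on $G$. We must therefore show that $\mu(G)=0$.

For balls centered at $x\in G$, set

$$h=r^{1-N}\!\int_{\partial B_r}\!v^2,\qquad k=r^{2-N}\!\int_{\partial B_r}\!v\,\partial_nv,\qquad b=r^{3-N}\!\int_{\partial B_r}\!(\partial_nv)^2,\qquad d=r^{2-N}\!\int_{B_r}\!|\nabla v|^2,$$

$$\varphi=r^{4-N}\!\int_{B_r}\!F^2,\qquad M=\int_0^rs^{1-N}\mu(B_s)\,ds,\qquad\mathcal N=d/h .$$

We display the center only when needed. We consider radii so small that $B_{4r}\Subset D$ and $\int_{B_s}(1+F^2)\le\mu(B_s)$ for $s\le4r$. Then $\sigma(B_s)\approx|\sigma|(B_s)\approx\mu(B_s)$. From (3.3) and Lemma 2.3(a) we obtain

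$$r^2\lesssim M(r)\approx[v]_{\partial B_r}\lesssim\sqrt{h(r)},\qquad r^{2-N}\mu(B_r)\lesssim M(2r),\qquad[v^2]_{B_r}\lesssim M(4r)^2. \tag{3.6}$$

Radial test functions and fields in (3.4), together with $[v^2]_{B_r}\lesssim d+h$, give for a.e. $r$

$$rh'=2k,\qquad|k-d|\lesssim\sqrt{\varphi(d+h)},\qquad|rd'-2b|\lesssim\sqrt{\varphi d}. \tag{3.7}$$

Finally, since $\sigma(B_r)=\int_{\partial B_r}\partial_nv$ for a.e. $r$,

$$\varphi\le r^{4-N}\mu(B_r)=r^3M'(r)\lesssim r^2\sqrt b. \tag{3.8}$$

Let $G_1$ be the set of $x\in G$ with $\mathcal N(x,r)\ge3/2$ for all small $r$, and let $G_2=G\setminus G_1$.

**Lemma 3.3.** $\mu(G_1)=0$.

*Proof.* Otherwise there are $E\subset G_1$ with $\mu(E)>0$ and $r_0>0$ such that (3.6)–(3.8) and $\mathcal N\ge3/2$ hold for all centers in $E$ and all $r\le r_0$. Then $rh'\ge\frac52h-Cr^3M'$, that is, $(r^{-5/2}h)'\ge-Cr^{-1/2}M'$.

Let $\Psi$ be the maximum of $\tau^{-5/4}\sqrt{h(\tau)}$ on $[s,r]$. Integrating by parts and using $M\lesssim\sqrt h$, we get $\Psi^2\le r^{-5/2}h(r)+Cr^{3/4}\Psi$. As $r^2\lesssim\sqrt{h(r)}$, this gives

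$$h(x',s)\lesssim(s/r)^{5/2}h(x',r)\qquad\text{for }x'\in E,\ s\le r\le r_0. \tag{3.9}$$

Let $x\in E$ be a density point of $E$ with respect to $\mu$. Since $M(x,r)\gtrsim r^2$, there are $r_j\to0$ with $M(x,32r_j)\le32^3M_j$, where $M_j=M(x,r_j)$. Set $v_j(z)=v(x+r_jz)/M_j$, and rescale $\mu$ and $F$ so that $\Delta v_j=\mu_j-F_j$. By (3.6), $v_j$ is bounded in $L^2(B_8)$ and $\mu_j(B_8)$ is bounded. Moreover, $F_j\to0$ in $L^1(B_8)$. A subsequence converges weakly to a solution of $\Delta v_0=\mu_0$.

For $x'\in E\cap B_{3r_j}(x)$, choose $r\in(r_j,2r_j)$ with $h(x',r)\lesssim M_j^2$. Then (3.9) gives

$$h(x',sr_j)\lesssim s^{5/2}M_j^2\qquad\text{for }s\le1 .$$

For $x'=x$ and a fixed small $s$, this implies $M(x,sr_j)\le M_j/2$. Hence $\mu_j(B_1)\gtrsim1$, and $\mu_0(\bar B_1)>0$.

By the density property, every $z\in K:=B_2\cap\operatorname{supp}\mu_0$ is a limit of rescaled points of $E$. Thus $[v_0^2]_{B_s(z)}\lesssim s^{5/2}$. As $v_0$ is harmonic in $B_2\setminus K$, interior estimates show that $v_0\in C^1(B_2)$, with $v_0=0$ and $\nabla v_0=0$ on $K$.

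Such a function is harmonic, cf. [14]. Indeed, the functions $(\pm\partial_iv_0)_+$ are continuous and harmonic where they are positive. So they are subharmonic, and hence in $H^1_{loc}$. Therefore $v_0\in H^2_{loc}$, and $\Delta v_0=0$ a.e. on $K$. This contradicts $\mu_0(\bar B_1)>0$. □

To treat $G_2$, we introduce

$$\theta=\frac{r^2}{\sqrt h},\qquad X=\frac{r^{1-N}}h\int_{\partial B_r}(r\partial_nv-\mathcal Nv)^2 .$$

By (3.6) and the definition of $G$, $\theta(r)\to0$ as $r\to0$.

**Lemma 3.4.** *Let $x\in G_2$. Then $\theta(r)=O(r^{1/8})$, and $X/r+|\mathcal N'|$ is integrable near $r=0$. For small $r$,*

$$\mathcal N(r)\le2,\qquad M(r)\approx\sqrt{h(r)}\approx r^{2-N}\mu(B_r),\qquad\mu(B_{2r})\lesssim\mu(B_r). \tag{3.10}$$

*Proof.* We have $b-\mathcal Nk=hX+\mathcal N(k-d)$. Where $\mathcal N\le2$, (3.7) therefore gives $r\mathcal N'\ge2X-C\sqrt{\varphi/h}$. There we also have $b/h\le2X+8$, so that $\sqrt{\varphi/h}\lesssim\sqrt\theta\,(1+X)$ by (3.8). For $\mathcal N\le2$ and small $\theta$ it follows that

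$$r\mathcal N'\ge X-C\sqrt\theta,\qquad|r(\log\sqrt h)'-\mathcal N|\le X+C\sqrt\theta. \tag{3.11}$$

Choose $r_1$ with $\mathcal N(r_1)<3/2$ and $\theta\le\theta_0$ on $(0,r_1]$, where $\theta_0$ is small. Suppose that $\mathcal N\le7/4$ on $[r,r_1]$. Combining the two inequalities in (3.11) gives

$$\log\sqrt{h(r_1)/h(r)}\le\tfrac32+\big(\tfrac74+2C\sqrt{\theta_0}\big)\log(r_1/r).$$

Hence $\theta(r)\le5\theta_0(r/r_1)^{1/8}$. The first inequality then improves the bound to $\mathcal N(r)\le\frac32+C'\sqrt{\theta_0}<\frac74$. By continuity, these estimates hold on all of $(0,r_1]$.

The integrability now follows from (3.11). So $\mathcal N$ has a limit $\gamma\le7/4$, and $h(sr)/h(r)\to s^{2\gamma}$ locally uniformly in $s>0$. With (3.6), this yields $M\approx\sqrt h$. Since $\liminf M(r)/r=0$, we have $\gamma\ge1$. Thus $M(sr)\le M(r)/2$ for a fixed small $s$ and all small $r$, which implies $M(r)\lesssim r^{2-N}\mu(B_r)$. The remaining inequalities follow from (3.6). □

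The next proof converts the summability of $X$ into almost translation invariance. This idea is due to Naber and Valtorta [15], and for frequency functions to De Lellis, Marchese, Spadaro and Valtorta [9].

**Lemma 3.5.** $\mu(G_2)=0$.

*Proof.* Otherwise there are $E\subset G_2$ with $\mu(E)>0$ and $r_0>0$ such that, for all centers in $E$, (3.10) holds for $r\le r_0$ and $\int_0^{r_0}(X/s+|\mathcal N'|)\,ds\le1$.

*Choice of a point.* For $r_j=2^{-j}\le r_0/10$ and $x\in E$, set

$$\xi_j(x)=\int_{r_j}^{9r_j}\Big(\frac{X(x,s)}s+|\mathcal N'(x,s)|\Big)ds,\qquad\bar\xi_j(x)=\frac1{\mu(B_{r_j}(x))}\int_{E\cap B_{r_j}(x)}\xi_j\,d\mu .$$

Then $\sum_j\xi_j\le4$. Fubini's theorem and the doubling property in (3.10) give $\int_E\bar\xi_j\,d\mu\lesssim\int_E\xi_j\,d\mu$. Hence $E$ contains a density point, say $0$, at which the numbers $\varepsilon_j^2=\xi_j(0)+4\bar\xi_j(0)$ are summable. For large $j$, the set

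$$Y_j=\{x\in E\cap B_{r_j}:\xi_j(x)\le\varepsilon_j^2\}$$

carries at least half of $\mu(B_{r_j})$.

*Choice of directions.* Fix a large $j$. Set $\tilde v(z)=v(r_jz)/\sqrt{h(0,r_j)}$, and write $\Delta\tilde v=\tilde\mu-\tilde F$. By (3.8) and (3.10),

$$\|\tilde v\|_{H^1(B_{10})}\lesssim1,\qquad\tilde\mu(B_1)\approx1,\qquad\|\tilde F\|_{L^2(B_{10})}^2\lesssim\theta(r_j).$$

Thus $\int\zeta\,d\tilde\mu\lesssim\|\zeta\|_{H^1}$ for $\zeta\in C_c^\infty(B_2)$. Subspaces of dimension $N-2$ have zero $H^1$-capacity. So there is $\delta=\delta(N)>0$ such that their $\delta$-neighborhoods carry less than half of $\tilde\mu(B_1)$ within $B_1$. We can therefore choose $z_1,\dots,z_{N-1}\in Y_j/r_j$, each at distance at least $\delta$ from the span of its predecessors.

*Almost invariance.* Let $z_0=0$, $A=B_8\setminus\bar B_2$, $\mathcal N_i=\mathcal N(r_jz_i,r_j)$, and

$$R_i=(z-z_i)\cdot\nabla\tilde v-\mathcal N_i\tilde v .$$

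We have $A\subset B_9(z_i)\setminus B_1(z_i)$. By (3.10), $h(r_jz_i,s)\approx h(0,r_j)$ for $r_j\le s\le9r_j$. The definition of $\xi_j$ therefore gives $\|R_i\|_{L^2(A)}\lesssim\varepsilon_j$.

Fix $i\ge1$ and put $Z=z\cdot\nabla$, $\partial=z_i\cdot\nabla$, $c=\mathcal N_0-\mathcal N_i$ and $R=R_0-R_i$. Then

$$Z\tilde v=\mathcal N_0\tilde v+R_0,\qquad\partial\tilde v=c\tilde v+R.$$

The commutator relation $\partial Z-Z\partial=\partial$ yields

$$c\tilde v=(\mathcal N_0-1)R-cR_0+\partial R_0-ZR .$$

We test this with a fixed smooth radial probability density $\rho$ supported in $\{4<|z|<8\}$. Since $\int\rho\tilde v\approx1$ by (3.6) and (3.10), and $|c|\le2$, we get $|c|\lesssim\varepsilon_j$. Hence $\|\partial\tilde v\|_{L^2(A)}\lesssim\varepsilon_j$. In coordinates in which the $z_i$ span $\mathbb R^{N-1}\times\{0\}$, with $\nabla'$ the gradient in these variables,

$$\int_A|\nabla'\tilde v|^2\lesssim\varepsilon_j^2 .$$

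*Conclusion.* Let $\psi$ be smooth and radial with $\Delta\psi=\rho-2^N\rho(2\,\cdot)$. Then $\nabla\psi$ has compact support in $A$. For the reflected gradient $\Xi=(-\nabla'\psi,\partial_N\psi)$, the mixed terms in (3.4) cancel:

$$\big(\nabla\tilde v\otimes\nabla\tilde v-\tfrac12|\nabla\tilde v|^2\mathrm{Id}\big):\nabla\Xi=\tfrac12|\nabla\tilde v|^2\Delta\psi-|\nabla'\tilde v|^2\psi_{NN}-\sum_{i,l<N}\tilde v_i\tilde v_l\psi_{il}.$$

Set $D_j=\int\rho(z)|(\nabla v)(r_jz)|^2dz$. By (3.10) and the lower bound for $b$ in (3.8), $D_j\approx h(0,r_j)/r_j^2$. So (3.4) gives

$$|D_{j+1}-D_j|\lesssim\big(\varepsilon_j^2+\theta(r_j)^{1/2}\big)D_j .$$

The factors on the right are summable, and hence $D_j$ has a positive limit. Therefore $\liminf M(0,r)/r>0$, which contradicts $0\in G$. □

Lemmas 3.3 and 3.5 prove Theorem 3.1.

### 3.3. Regularity of the optimal control

We return to (P) and the triple of Lemma 2.2. By Lemma 2.3(c), $F:=f-w_{tt}$ belongs to $L^2_{loc}(Q)$. Testing with products of functions of $x$ and of $t$, we find for a.e. $t$ that

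$$w(t),\qquad\mu^t:=\Delta^2w(t)+F(t),\qquad F(t)$$

form a time-independent local solution in $\Omega$, and that $\mu=\mu^t\,dt$.

Let $O=B\times I\Subset Q$, with a ball $B$ and an open interval $I$. The function $t\mapsto\mu^t(B)$ is in $L^2(I)$. Let $a_O(s)$ be the integral over $I$ of the quantity (3.1), formed with $\mu^t$ and $D=B$. If $\mu_s(O)>0$, then $\mu^t$ has a singular part in $B$ for all $t$ in a set of positive measure. Theorem 3.1 and Fatou's lemma give

$$\mu_s(O)>0\quad\Longrightarrow\quad\liminf_{r\to0}\frac1r\int_0^ra_O(s)\,ds>0. \tag{3.12}$$

**Theorem 3.6.** *Let Assumption 1.1 hold, and let $O=B\times I\Subset Q$.*

*(a) If $\mu_s(O)=0$, then $\bar u\in H^{2,1}_{loc}(O)$.*

*(b) If $\mu_s(O)>0$, then $\bar u\notin L^2(I;H^{3/2}(B))$, and $\nabla\bar u$ is not continuous in $O$.*

*(c) If $N=1$, then $\bar u\in L^2(I;H^s(B))$ for every $s<3/2$.*

*Proof.* In case (a), $L^*\bar u\in L^2(O)$ by (1.1) and Theorem 2.4.

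By Lemma 2.3(c), $\bar u_t\in L^2_{loc}(Q)$. Hence $\mu=-\nu\Delta\bar u+g$ with $g\in L^2_{loc}(Q)$. This gives (c), since finite measures on the line belong to $H^{s-2}$ for $s<3/2$.

For (b), choose cylinders $O'\Subset O''\Subset O$ with $\mu_s(O')>0$. Let $\rho_s$ be a spatial mollifier at scale $s$ with $\rho_s\ge cs^{-N}$ on $B_s$. Then

$$a_{O'}(s)\le Cs\|\mu*\rho_s\|^2_{L^2(O'')}.$$

If $\bar u\in L^2(I;H^{3/2}(B))$, the right-hand side tends to zero, by localization, Plancherel's theorem and dominated convergence. If $\nabla\bar u$ is continuous, then $\Delta\bar u*\rho_s=o(1/s)$ uniformly in $O''$. As $\mu*\rho_s$ is bounded in $L^1(O'')$, we get $\|\mu*\rho_s\|^2\le o(1/s)+C\|\mu*\rho_s\|$. In both cases $a_{O'}(s)\to0$, contrary to (3.12). □

## 4. LAVRENTIEV REGULARIZATION

### 4.1. An inverse estimate

We now bound $a_O(\sqrt\lambda)$ by the regularization error. Regularization spreads the multiplier over distances of order $\sqrt\lambda$. Where $\mu$ is concentrated and the error is small, the mixed constraint must therefore be active on most of a ball of that size. The next lemma shows, at unit scale, that this in turn prevents concentration.

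**Lemma 4.1.** *For every $\varepsilon>0$ there are $\vartheta,C>0$ with the following property. Let $(w,\mu,F)$ be a time-independent local solution near $\bar B_8$. Suppose that $w-\Delta w=\ell+g$ in $B_4$ outside a set of measure at most $\vartheta$, where $\ell$ is affine. Then*

$$\mu(B_1)\le\varepsilon\mu(B_8)+C\big(\|g\|_{L^2(B_4)}+\|F\|_{L^2(B_8)}\big).$$

*Proof.* Otherwise there are counterexamples with $\vartheta=1/j$ and $C=j$. We normalize them by $\|w_j\|_{L^1(B_1)}+\mu_j(B_8)=1$. Then $g_j\to0$ and $F_j\to0$.

Let $\Phi$ be the standard fundamental solution of $\Delta^2$, with a constant added so that $\Phi\ge0$ in $B_{16}$. Write

$$w_j=\Phi*\big((\mu_j-F_j)|_{B_8}\big)+b_j ,$$

with $b_j$ biharmonic in $B_8$. The mean $[b_j]_{B_s}$ is an affine function of $s^2$. It is bounded for $s=\frac12$ and $s=1$, and hence for $s\le8$. As $w_j\ge0$, both $w_j$ and $b_j$ are bounded in $L^1(B_8)$. By Lemma 2.3(a), $w_j$ is bounded in $H^2(B_4)$, and so $\ell_j$ is bounded as well.

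A weak limit satisfies $w_0-\Delta w_0=\ell_0$ in $B_4$. Thus $w_0$ is smooth, and the limit of $\mu_j$ is $\mu_0=\Delta^2w_0=\Delta w_0$. For $\chi\ge0$, lower semicontinuity gives

$$\int\chi w_0\mu_0=\int\Delta w_0\,\Delta(\chi w_0)\le\liminf\int\Delta w_j\,\Delta(\chi w_j)=0 .$$

So $w_0$ vanishes in the open set $\{\mu_0>0\}$. Since $\mu_0=\Delta w_0$, this set is empty, and $w_0=\ell_0$.

It follows that $\mu_j(B_1)\to0$, and then $\mu_j(B_8)\le\mu_j(B_1)/\varepsilon\to0$. By the normalization, $\ell_0\neq0$. As $\ell_0\ge0$ in $B_4$, we have $\ell_0\ge2c>0$ in $B_2$. Moreover, $b_j\to\ell_0$ uniformly in $B_2$. With $\Phi_j=\Phi*(|F_j|1_{B_8})$, we obtain $w_j+\Phi_j\ge c$ in $B_2$ for large $j$. For a cutoff function $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$,

$$c\,\mu_j(B_1)\le\langle\mu_j,\chi(w_j+\Phi_j)\rangle=\langle\mu_j,\chi\Phi_j\rangle\le C\|\chi\Phi_j\|_{H^2}\le C\|F_j\|.$$

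This contradicts $\mu_j(B_1)>j\|F_j\|$. □

**Theorem 4.2.** *Under Assumption 1.1, for every cylinder $O\Subset Q$ there is $C$ such that, for all small $\lambda$,*

$$a_O(\sqrt\lambda)\le C\big(\sqrt\lambda+\lambda^{-3/2}\|u_\lambda-\bar u\|^2_{L^2(Q)}\big).$$

*Proof.* Let $O=B_{\rho_0}\times I$ and $O_1=B_{\rho_1}\times I\Subset Q$ with $\rho_1>\rho_0$. Put

$$r=\sqrt\lambda,\qquad e=\nu(u_\lambda-\bar u),\qquad\Lambda=1+\|e\|_{L^2(Q)}/\lambda .$$

*The constraint.* Since $\nu\bar u=Lw+\nu Ly_a$,

$$\nu(\lambda u_\lambda+y_\lambda-y_a)=w-\lambda\Delta w+\lambda e+\psi,\qquad\psi=\nu(y_\lambda-\bar y)+\lambda w_t+\lambda\nu Ly_a. \tag{4.1}$$

By Theorem 1.2 and Lemma 2.3(c), $\|D^2\psi\|_{L^2(O_1)}\le C\lambda\Lambda$.

*The multiplier.* By (1.1) and (1.2), the function $q=\mu_\lambda-e/\lambda$ satisfies

$$(1+\lambda L^*)q=\mu+y_\lambda-\bar y-e/\lambda .$$

The energy estimate for $L^*p_\lambda+p_\lambda/\lambda=y_\lambda-y_d-\nu(u_\lambda-u_d)/\lambda$ gives $\|p_\lambda\|\le C(1+\|e\|)$ for small $\lambda$. Hence $\lambda\|q\|\le C\Lambda$.

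Choose $0\le\chi\in C_c^\infty(Q)$ equal to one near $\bar O_1$. On $\mathbb R^{N+1}$, let $\mathcal R=(1+\lambda L^*)^{-1}$ and $\mathcal B=(1-\lambda\Delta)^{-1}$. Both are contractions in $L^2$, and

$$\chi q=\mathcal R\Big(\chi\mu+\chi(y_\lambda-\bar y-e/\lambda)+\lambda q(\Delta\chi-\chi_t)-2\lambda\operatorname{div}(q\nabla\chi)\Big).$$

The kernel of $\mathcal R$ is the backward heat kernel multiplied by $\lambda^{-1}e^{-|t|/\lambda}$. Outside any fixed neighborhood of the origin, its gradient is bounded in $L^1$ uniformly in $\lambda$. So all terms except $\mathcal R(\chi\mu)$ are bounded by $C\Lambda$ in $L^2(O_1)$.

Next, $\chi\mu=\chi F+\chi\Delta^2w$, and $\partial_t(\chi\Delta^2w)\in L^2(\mathbb R;H^{-2})$ by Lemma 2.3(c). We have $\mathcal R-\mathcal B=\mathcal R\,\lambda\mathcal B\,\partial_t$, and $\lambda\mathcal B:H^{-2}\to L^2$ is uniformly bounded. Thus $(\mathcal R-\mathcal B)(\chi\mu)$ is bounded in $L^2$. Altogether,

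$$\mu_\lambda=\mathcal B(\chi\mu)+\eta\ \text{ in }O_1,\qquad\|\eta\|_{L^2(O_1)}\le C\Lambda. \tag{4.2}$$

*A local inequality.* Let $R=|\eta|+|F|+(|e|+|D^2\psi|)/\lambda$, so that $\|R\|_{L^2(O_1)}\le C\Lambda$. Let $\Theta(x,t)=r^{-N}\mu^t(B_r(x))$. Fix $t$ and a ball $B_{8r}(x)\subset B_{\rho_1}$.

The kernel of $\mathcal B$ is positive, and at least $cr^{-N}$ on $B_{5r}$. By (4.2), $\mu_\lambda\ge c\Theta(x,t)-|\eta|$ in $B_{4r}(x)$. By complementarity, (4.1) vanishes in this ball wherever $|\eta|<c\Theta(x,t)$.

If the remaining set has measure larger than $\vartheta r^N$, Chebyshev's inequality gives $\Theta^2\le C[\eta^2]_{B_{4r}(x)}$. Otherwise Lemma 4.1 applies to $r^{-4}w(x+r\,\cdot,t)$, after $\psi$ has been approximated by an affine function using Poincaré's inequality. In both cases,

$$\Theta(x,t)^2\le2\varepsilon^2\big(r^{-N}\mu^t(B_{8r}(x))\big)^2+C_\varepsilon[R(\cdot,t)^2]_{B_{8r}(x)}.$$

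*Summation.* Set $S(\rho)=\int_I\int_{B_\rho}\Theta^2$. We cover $B_{8r}(x)$ by a fixed number of balls of radius $r$, integrate, and fix $\varepsilon$ small. This gives

$$S(\rho)\le\tfrac12S(\rho+8r)+C\Lambda^2\qquad\text{for }\rho\le\rho_1-9r .$$

Starting from $\rho_0+r$, this can be iterated at least $c/r$ times. Since $S\le Cr^{-2N}$, we obtain $S(\rho_0+r)\le C\Lambda^2$. Finally, $a_O(r)\le CrS(\rho_0+r)$ by (3.1). □

### 4.2. The limit $\lambda\to0$

**Theorem 4.3.** *Let Assumption 1.1 hold and let $\mu_s\neq0$. Then*

$$\limsup_{\lambda\downarrow0}\lambda^{-3/4}\|u_\lambda-\bar u\|_{L^2(Q)}>0 .$$

*For $N=1$, the limit inferior is positive as well. In particular, these conclusions hold if $m>0$ in $Q$ and the active set is not of the form $\Omega\times I$ up to a null set.*

*Proof.* Choose $O$ with $\mu_s(O)>0$. If the error were $o(\lambda^{3/4})$, Theorem 4.2 would give $a_O(s)\to0$, contrary to (3.12). For $N=1$ the function $a_O$ is nondecreasing, so (3.12) bounds it from below at every small $s$. The last assertion follows from Corollary 2.5. □

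### 4.3. An analytic example

We show that the order $3/4$ is attained in every dimension. Let $\alpha=0$, $\nu=1$, $u_d=0$ and $y_a=-1$. Take a ball $B\Subset\Omega$ and let $\varrho=\operatorname{dist}(\cdot,B)$. Choose $W$ equal to $\varrho^3-K\varrho^4$ near $\bar B$, smooth and positive in $\bar\Omega\setminus\bar B$, and constant near $\Gamma$. Then

$$\Delta^2W=6\,\mathcal H^{N-1}|_{\partial B}+W_1,$$

where $W_1=0$ in $B$. For large $K$, the exterior trace of $W_1$ on $\partial B$ is a negative constant $-\kappa$.

Let $\beta_0,\beta_1\in C^\infty[0,T]$ be nonnegative with disjoint supports. We require that $\beta_0(0)=1$, that $\beta_1\not\equiv0$, and that both vanish near $T$. Define

$$w=\beta_0^3+\beta_1^3W,\qquad\bar y=w-1,\qquad\bar u=Lw,$$

$$\mu=\beta_1^3\big(6\,\mathcal H^{N-1}|_{\partial B}+\kappa1_B\big),\qquad y_d=\bar y+Pw-\mu .$$

Then $y_d$ is continuous, and $J'(\bar u)(u-\bar u)=\int(y+1)\,d\mu\ge0$ for every admissible $u$. So $\bar u$ is optimal, and $\mu_s\ne0$.

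Since $|\bar u|\le Cw^{1/3}$, Young's inequality gives $\lambda\bar u+w\ge-\tau$ with $\tau=C\lambda^{3/2}$. Hence $(1-\tau)\bar u$ is admissible for $(P_\lambda)$ when $\lambda$ is small. Conversely, $(1+\lambda L)(y_\lambda+1)\ge0$, and the maximum principle shows that $u_\lambda$ is admissible for (P). Therefore

$$\tfrac12\|u_\lambda-\bar u\|^2\le J(u_\lambda)-J(\bar u)\le J((1-\tau)\bar u)-J(\bar u)\le C\lambda^{3/2}.$$

**Remark 4.4.** The order $3/4$ is the best that can occur when $\mu_s\ne0$. We do not claim that every such problem attains it. For $N\ge2$, our proof gives the lower bound along a sequence of parameters, and it does not decide whether $\mu_s$ is concentrated on a rectifiable set.

## REFERENCES

[1] G. Aleksanyan. Regularity of the free boundary in the biharmonic obstacle problem. *Calc. Var. Partial Differential Equations*, 58:206, 2019.

[2] M. Bergounioux and K. Kunisch. On the structure of Lagrange multipliers for state-constrained optimal control problems. *Systems Control Lett.*, 48:169–176, 2003.

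[3] F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Comm. Partial Differential Equations*, 9:271–312, 1984.

[4] S. C. Brenner. Finite element methods for elliptic distributed optimal control problems with pointwise state constraints. arXiv:2008.08141, 2020.

[5] L. A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa (4)*, 6:151–184, 1979.

[6] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, 20:803–822, 2014.

[7] S. Cherednichenko, K. Krumbiegel, and A. Rösch. Error estimates for the Lavrentiev regularization of elliptic optimal control problems. *Inverse Problems*, 24:055003, 2008.

[8] C. Christof and B. Vexler. New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints. *ESAIM Control Optim. Calc. Var.*, 27:4, 2021.

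[9] C. De Lellis, A. Marchese, E. Spadaro, and D. Valtorta. Rectifiability and upper Minkowski bounds for singularities of harmonic Q-valued maps. *Comment. Math. Helv.*, 93:737–779, 2018.

[10] J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg*, 36:140–149, 1971.

[11] N. Garofalo and F.-H. Lin. Monotonicity properties of variational integrals, $A_p$ weights and unique continuation. *Indiana Univ. Math. J.*, 35:245–268, 1986.

[12] D. H. Jacobson, M. M. Lele, and J. L. Speyer. New necessary conditions of optimality for control problems with state-variable inequality constraints. *J. Math. Anal. Appl.*, 35:255–284, 1971.

[13] P. W. Jones and T. H. Wolff. Hausdorff dimension of harmonic measures in the plane. *Acta Math.*, 161:131–144, 1988.

[14] J. Král. Some extension results concerning harmonic functions. *J. London Math. Soc. (2)*, 28:62–70, 1983.

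[15] A. Naber and D. Valtorta. Rectifiable-Reifenberg and the regularity of stationary and minimizing harmonic maps. *Ann. of Math.*, 185:131–227, 2017.

[16] I. Neitzel and F. Tröltzsch. On regularization methods for the numerical solution of parabolic control problems with pointwise state constraints. *ESAIM Control Optim. Calc. Var.*, 15:426–453, 2009.

[17] H. Tavares and S. Terracini. Regularity of the nodal set of segregated critical configurations under a weak reflection law. *Calc. Var. Partial Differential Equations*, 45:273–317, 2012.

[18] E. Trélat and D. Mortari. State-constrained optimal control with the theory of functional connections: squared slacks and junction exponents. arXiv:2611.13047, 2026.

[19] T. H. Wolff. Counterexamples with harmonic gradients in $\mathbb R^3$. In *Essays on Fourier Analysis in Honor of Elias M. Stein*, pages 321–384. Princeton University Press, 1995.
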